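\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pt}{\mathrm{pt}}

\begin{document}

\mainmatter

\title{Online Network Construction with Ordered Constraints: From $\sqrt r$ to $\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Online Network Construction with Ordered Constraints}
\institute{}

\maketitle

\begin{abstract}
We consider online network construction with ordered constraints. Here $r$ orderings of subsets of $n$ vertices arrive one by one, and unit-cost edges must be added so that, in each ordering, every vertex but the first has a neighbor before it. Huang, Janardhanan and Reyzin placed the randomized competitive ratio against an oblivious adversary between $\Omega(\log n)$, for polynomially many constraints, and $O((\log r+\log n)\log n)$. For all $n,r\ge2$ we prove the upper bound
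\[
O\Bigl(\log\Bigl(1+\frac{\sqrt r}{\log n}\Bigr)\cdot\log\Bigl(1+\frac{\sqrt n}{\log r}\Bigr)\Bigr).
\]
We prove a matching lower bound when $r\le 2^{n^{1/130}}$, where the algorithm runs in polynomial time, and when $r\ge2^{\sqrt n}$, where we allow unlimited computation. Between these ranges our bounds differ by a factor $O(\log n)$. In particular, the ratio is $\Theta(\sqrt r)$ for $r\le\log^2n$, is $\Theta(\log^2n)$ for $r=n^{\Theta(1)}$, and is $\Theta(\sqrt n)$ when $r$ is unrestricted. We also show that the deterministic ratio is $\Theta(\min\{\sqrt r,n\})$ for all $n$ and $r$.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a message or an infection spreads through a population, an observer often learns the order in which people were reached, but not who passed it to whom. Each such record says something about the underlying network: everyone after the source has a contact earlier in the list. Huang, Janardhanan and Reyzin~\cite{HJR} asked how to maintain a sparse network that explains all the records seen so far. This paper is about how the difficulty of that task depends on the number of records.

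Their problem, \textbf{Network Construction with Ordered Constraints}, is as follows. There is a set $V$ of $n$ vertices. An \textbf{ordered constraint} is a sequence $(v_1,\dots,v_s)$ of $s\ge2$ distinct vertices. A graph on $V$ satisfies it if each $v_i$ with $i\ge2$ has a neighbor in $\{v_1,\dots,v_{i-1}\}$. We write $\OPT$ for the least number of edges in a graph that satisfies all the given constraints.

In the \textbf{online} problem, an algorithm must satisfy each constraint on arrival by adding edges, which it keeps forever. It is \textbf{$c$-competitive} if its expected number of edges is at most $c\cdot\OPT$ on every input. The input is fixed in advance, so the adversary is oblivious. For $n,r\ge2$, let $\rho(n,r)$ be the best ratio of a randomized algorithm on inputs with $n$ vertices and at most $r$ constraints, and let $\rho_{\det}(n,r)$ be the best deterministic ratio. In these definitions the algorithm knows $n$ and $r$ and has unlimited computation. All logarithms written $\log$ have base $2$, and all hidden constants are absolute.

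We will view the constraints locally. In \textbf{online hitting set}, nonempty subsets of a ground set, called \textbf{requests}, arrive one by one, and the algorithm must buy points so as to meet each of them. The constraint $(v_1,\dots,v_s)$ makes the request $\{v_1,\dots,v_{i-1}\}$ at the vertex $v_i$, for each $i\ge2$. So every vertex $v$ faces a hitting set instance with at most $r$ requests. Let $\kappa_v$ be its optimum, and let $N$ be the number of vertices that occur in some constraint. In an optimal graph the neighbors of $v$ meet all requests at $v$, and none of the $N$ vertices is isolated. Hence
\begin{equation}\label{eq:local}
\sum_{v\in V}\kappa_v\le2\,\OPT,\qquad N\le2\,\OPT .
\end{equation}
The local instances are not independent, since all requests of one constraint come from a single ordering. This is what makes the problem easier than hitting set when $r$ is small.

\subsection{Past Work}\label{sec:past}

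The closest work is that of Huang et al.~\cite{HJR}. They proved $\rho(n,r)=O((\log r+\log n)\log n)$ by rounding an online fractional solution, and gave an $\Omega(\log n)$ lower bound that uses polynomially many constraints. They also treated the offline problem, and the online problem when the optimum is a star or a path.

In the older, unordered problem, each constraint is a set that must induce a connected subgraph. It was studied offline by Korach and Stern~\cite{KS} and by Chockler et al.~\cite{CMTV}, and both offline and online by Angluin, Aspnes and Reyzin~\cite{AAR}, whose results include an $\Omega(\sqrt n)$ lower bound against an adaptive adversary. Jansson, Levcopoulos and Lingas~\cite{JLL} obtained the ratio $O((B+\log r)\log n)$ for unordered constraints of size at most $B$.

Online hitting set is online set cover in dual form. For $m$ points and $R$ requests, the method of Alon et al.~\cite{AAABN} (see also~\cite{BN}) gives the ratio $O(\log m\log R)$. Korman~\cite{Kor} gave a ratio $O(\sqrt m\log m)$ that does not depend on $R$, and a lower bound for polynomial-time algorithms under a complexity assumption. By~\eqref{eq:local}, these algorithms yield $\rho(n,r)=O(\min\{\log r,\sqrt n\}\log n)$. Unconditional randomized lower bounds beyond $\log m$ are recent. Doron-Arad and Naor~\cite{DN} proved $\Omega(\sqrt m)$, and Levin~\cite{Lev} proved $\Omega(\log m\log R/(\log\log m+\log\log R))$ for $\log^2R\le m\le2^R$. These bounds for hitting set are not tight up to constants, so we prove most of the hitting set statements that we need. We use one lemma of Levin as a black box and adapt two of his arguments, as indicated in Section~\ref{sec:lower}.

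\subsection{Our results}\label{sec:results}

Our bounds on the randomized ratio are expressed by the symmetric function
\[
\Phi(n,r)=\log\Bigl(1+\frac{\sqrt r}{\log n}\Bigr)\cdot\log\Bigl(1+\frac{\sqrt n}{\log r}\Bigr).
\]

In Section~\ref{sec:upper} we prove $\rho(n,r)=O(\Phi(n,r))$ for all $n,r\ge2$. This beats the bound of~\cite{HJR} by an unbounded factor when $r=n^{o(1)}$ and when $\log r\ge n^{1/2-o(1)}$. The algorithm for few constraints (Section~\ref{sec:upperfew}) runs in polynomial time. The algorithm for many constraints (Section~\ref{sec:uppermany}) solves hitting set instances exactly, and we make no claim about its running time.

In Section~\ref{sec:lower} we prove $\rho(n,r)=\Omega(\Phi(n,r))$ when $r\le2^{n^{1/130}}$ or $r\ge2^{\sqrt n}$. This closes the gap left in~\cite{HJR} for every polynomial or quasi-polynomial number of constraints, and for an unrestricted number. We do not determine the ratio in the remaining range, where a factor of at most $O(\log n)$ is left open. Table~\ref{tab:results} lists the bounds.

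\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\quad}|@{\quad}l}
Number of constraints & $\rho(n,r)$\\ \hline
$2\le r\le\log^2n$ & $\Theta(\sqrt r)$\\
$\log^2n\le r\le2^{n^{1/130}}$ & $\Theta(\log n\cdot\log(2r/\log^2n))$\\
$2^{n^{1/130}}<r<2^{\sqrt n}$ & $\Omega(\log r)$ and $O(\log r\cdot\log(2n/\log^2r))$\\
$r\ge2^{\sqrt n}$ & $\Theta(\sqrt n)$\\ \hline
\end{tabular}
\medskip
\caption{The randomized ratio for large $n$. The exponent $1/130$ is not optimized.}
\label{tab:results}
\end{table}

In Section~\ref{sec:det} we prove $\rho_{\det}(n,r)=\Theta(\min\{\sqrt r,n\})$. So, as $n\to\infty$, the advantage of randomization tends to infinity exactly when $r/\log^2n$ does.

\section{The upper bound}\label{sec:upper}

\subsection{Few constraints}\label{sec:upperfew}

The vertices of an ordering that have no earlier neighbor form an independent set. We therefore begin by buying a sparse graph with no large independent set, namely a union of cliques as in Tur\'an's theorem. Number the vertices in the order in which they first occur. For a power of two $b$, a \textbf{$b$-block} consists of the vertices seen so far whose numbers lie in $\{ib+1,\dots,(i+1)b\}$, for some integer $i\ge0$.

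\begin{lemma}\label{lem:blocks}
Let $b_1\le b_2\le\cdots$ be powers of two. Suppose that every $b_j$-block is completed to a clique when the $j$th constraint arrives. These cliques have at most $Nb_r/2$ edges in total, and they serve all but at most $N/b_j$ requests of the $j$th constraint.
\end{lemma}
\begin{proof}
Every clique edge lies inside a final $b_r$-block, which gives the first claim. A vertex of the $j$th constraint is served unless it is the first vertex of its block in that constraint. There are at most $\lceil N/b_j\rceil$ such vertices, and one of them opens the constraint and has no request.
\qed
\end{proof}

We also need the doubling rule of Alon et al.~\cite{AAABN}. Fix $0<w_0\le1$ and $\beta>0$, and give every point the initial weight $w_0$. On a request $S$, keep doubling all weights in $S$ as long as $w(S)<\beta$ and every weight in $S$ is below $1$.

\begin{lemma}\label{lem:doubling}
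On a hitting set instance with at most $n$ points and optimum $\kappa$, the final total weight is at most $nw_0+\beta\kappa\lceil\log(1/w_0)\rceil$.
\end{lemma}
\begin{proof}
Each doubling adds less than $\beta$ to the total. It also doubles a weight below $1$ at some point of a fixed optimal solution. This happens at most $\lceil\log(1/w_0)\rceil$ times for each such point.
\qed
\end{proof}

\begin{theorem}\label{thm:few}
There is a randomized polynomial-time algorithm, which need not know $r$, with competitive ratio $O\bigl(\log n\cdot\log(1+\sqrt r/\log n)\bigr)$.
\end{theorem}
\begin{proof}
Put $L=\log n$ and $\tau_j=2\ln(1+j/L^2)$. Let $b_j$ be the least power of two that is at least $\min\{\sqrt j,L\}$. Each vertex $v$ maintains weights $w_v$ by the doubling rule with $w_0=1/n$ and $\beta=1$. For each ordered pair $(v,u)$, draw an independent uniform threshold $\theta_{v,u}\in(0,1)$. Then run Algorithm~\ref{alg:few}.

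\begin{algorithm}[ht]
\caption{Serving the $j$th constraint}
\label{alg:few}
\begin{algorithmic}
\STATE complete every $b_j$-block to a clique;
\FOR{each request $S$ of the constraint, made at a vertex $v$}
\STATE update $w_v$ by the doubling rule, so that $w_v(S)\ge1$;
\STATE \emph{sample:} add $\{v,u\}$ for every $u\in S$ with $\theta_{v,u}\le\tau_jw_v(u)$;
\STATE \emph{repair:} if $v$ has no neighbor in $S$, join it to one vertex of $S$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

The cliques and the weights depend only on the input. By Lemma~\ref{lem:blocks}, the cliques cost at most $N\min\{\sqrt r,L\}$. By Lemma~\ref{lem:doubling} and~\eqref{eq:local}, the expected number of sampled edges is at most
\[
\tau_r\sum_{v:\,\kappa_v\ge1}\bigl(1+\kappa_v\lceil L\rceil\bigr)=O(L\tau_r\,\OPT).
\]
At most $N/b_j$ requests of the $j$th constraint are left unserved by the cliques. Sampling misses each of them with probability at most $e^{-\tau_j}$. So the expected number of repairs is at most
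\[
N\sum_{j=1}^r\frac{(1+j/L^2)^{-2}}{\min\{\sqrt j,L\}}\le3N\min\{\sqrt r,L\}.
\]
Indeed, the terms with $j\le L^2$ sum to at most $2\min\{\sqrt r,L\}$. The other terms, which exist only if $r>L^2$, sum to at most $L^{-1}\int_0^\infty(1+x/L^2)^{-2}dx=L$.

Finally, for $x=\sqrt r/L$ we have $\min\{x,1\}\le\log(1+x)$ and $\tau_r\le4\ln(1+x)$. With $N\le2\,\OPT$, all three costs are $O(L\log(1+x)\,\OPT)$.
\qed
\end{proof}

\subsection{Many constraints}\label{sec:uppermany}

For large $r$ we treat each vertex separately. A vertex with a small optimum follows a perturbed leader, in the sense of Kalai and Vempala~\cite{KV}. The counting in the next proof was suggested by the minimal fragment argument of Park and Pham~\cite{PP}.

\begin{lemma}\label{lem:leader}
For every integer $k\ge1$ there is a randomized online hitting set algorithm that has expected cost at most $3k^2\lceil\log(2+n/k^2)\rceil$ on instances with at most $n$ points and optimum at most $k$.
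\end{lemma}
\begin{proof}
Let $\ell=\lceil\log(2+n/k^2)\rceil$. Give each point $u$ an independent score $Z_u\in\{0,\dots,\ell\}$ with $\Pr[Z_u\ge i]=2^{-i}$ for $0\le i\le\ell$. The score of a set is the sum of the scores of its points. After each request, buy a \emph{leader}: a set of maximum score among the sets of size at most $k$ that meet all requests so far. The points of score $\ell$ cost at most $n2^{-\ell}\le k^2$ in expectation. It remains to count the other points.

Fix the request sequence. For a score vector $z$ and an integer $1\le a\le k\ell$, consider the sets of size at most $k$ and score at least $a$. Let $T_a(z)$ be one of them that meets the longest prefix of the sequence, or the empty set if there is none.

Suppose that, under $z$, a point $u$ with $z_u<\ell$ belongs to the leader after request $j$. Let this leader have score $a-1$, so that $1\le a\le k\ell$. Let $z+1_u$ be $z$ with the score of $u$ raised by one. Under $z+1_u$ the same set has score $a$, so $T_a(z+1_u)$ meets the first $j$ requests. It must contain $u$, since otherwise it would have score at least $a$ under $z$ and would beat the leader.

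Since $\Pr[Z=z]\le2\Pr[Z=z+1_u]$ whenever $z_u<\ell$, we obtain
\[
\sum_u\Pr[Z_u<\ell\text{ and $u$ is bought}]\le2\sum_{a=1}^{k\ell}\sum_u\Pr[u\in T_a(Z)]\le2k^2\ell .
\]
The total is at most $k^2+2k^2\ell\le3k^2\ell$.
\qed
\end{proof}

\begin{theorem}\label{thm:many}
Let $t=\min\{\log r,\sqrt n\}$. Then $\rho(n,r)=O(t\log(2+n/t^2))$.
\end{theorem}
\begin{proof}
Round $t$ up to a power of two, which changes the bound by at most a constant factor, and put $\Lambda=\log(2+n/t^2)$. By~\eqref{eq:local}, it suffices to serve the requests at one vertex at expected cost $O(t\Lambda\kappa)$, where $\kappa\ge1$ is their optimum.

While the current optimum is at most $t$, run the algorithm of Lemma~\ref{lem:leader} with $k$ the least power of two that is at least the current optimum. Restart it on all past requests whenever $k$ changes. Since $\log(2+n/k^2)\le\Lambda+2\log(t/k)$ and $k\log(t/k)\le t$, the stage with parameter $k$ costs $O(kt\Lambda)$. Only powers of two $k<2\kappa$ occur, so these stages cost $O(t\Lambda\kappa)$ together.

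If the optimum comes to exceed $t$, switch to the doubling rule with $w_0=\min\{1,t^2/n\}$ and $\beta=t$. Give each point an independent uniform threshold in $(0,1)$, and buy it once its weight reaches the threshold. If a request is still missed, buy one of its points. By Lemma~\ref{lem:doubling} and $\kappa>t$, the thresholds cost at most $t^2+t\kappa\lceil\Lambda\rceil=O(t\Lambda\kappa)$ in expectation. If $t^2\ge n$, no request is missed. Otherwise $t\ge\log r$. After doubling, a request has a point of weight at least $1$ or has total weight at least $t$, so it is missed with probability at most $e^{-t}\le1/r$. The missed requests thus cost at most $1$ in expectation.
\qed
\end{proof}

\begin{corollary}\label{cor:upper}
For all $n,r\ge2$ we have $\rho(n,r)=O(\Phi(n,r))$.
\end{corollary}
\begin{proof}
If $r\le n$, the second factor of $\Phi$ is $\Omega(\log n)$, and Theorem~\ref{thm:few} applies. If $r>n$, the first factor is $\Omega(\log r)$, and we apply Theorem~\ref{thm:many}. Put $x=\sqrt n/\log r$. For $x\ge1$ use $\log(2+x^2)\le2\log(1+x)$, and for $x<1$ use $x\le\log(1+x)$.
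\qed
\end{proof}

\section{The lower bound}\label{sec:lower}

\subsection{From hitting sets to networks}\label{sec:reduction}

Call a distribution on request sequences \textbf{$(R,k,G)$-hard} if every sequence in its support has at most $R$ requests and a hitting set of size at most $k$, while every online algorithm has expected cost at least $G$.

As in the lower bound of~\cite{HJR}, we let some vertices act as the ground set and make each of the others solve a copy of the instance. Doing so with separate constraints for each copy would take $\Omega(n)$ constraints. We instead put a random sample of the copies in each constraint.

\begin{lemma}\label{lem:reduction}
Suppose there is an $(R,k,G)$-hard distribution on a ground set $X$ with $|X|\le n/2$. Suppose also that some graph $\Gamma$ on $X$ has at most $kn$ edges, and that every possible request induces a connected subgraph of $\Gamma$. Then $\rho(n,2R^2)\ge G/(32k)$.
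\end{lemma}
\begin{proof}
Regard $X$ as a subset of $V$, and call the other vertices \emph{clients}. Draw a request sequence. For each request $S$, play $2R$ rounds. In each round, select every client independently with probability $1/(2R)$. Present the constraint that lists $S$, in a fixed order satisfied by $\Gamma$, followed by the selected clients. (Omit it if it has only one vertex.) There are at most $2R^2$ constraints. They are all satisfied by $\Gamma$ together with the edges from every client to an optimal hitting set, so $\OPT\le2kn$.

Fix a network algorithm and a client $v$, and let $\delta$ be the final degree of $v$. We derive a hitting set algorithm. It simulates the rounds and buys every neighbor of $v$ in $X$. If $S$ is still missed after its $2R$ rounds, it buys one \emph{extra} point of $S$.

There are at most $R$ extra points. So those bought when $v$ has degree above $R$ number at most $\delta$. To count the others, call a round for $S$ \emph{risky} if, at its start, $v$ has degree at most $R$ and no neighbor in $S$. Each of the other extra points is preceded by its own $2R$ risky rounds. In a risky round, the conditional probability that $v$ is selected and none of its neighbors is selected is at least $\frac1{2R}(1-\frac R{2R})=\frac1{4R}$. In that event $v$ must gain an edge. Hence the expected number of risky rounds is at most $4R\,\E\delta$, and the expected number of these extra points is at most $2\,\E\delta$.

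It follows that $G\le4\,\E\delta$. Summing over at least $n/2$ clients, the network algorithm adds at least $nG/16$ edges in expectation.
\qed
\end{proof}

\subsection{Few constraints}\label{sec:lowerfew}

\begin{theorem}\label{thm:lowerfew}
If $r\le2^{n^{1/130}}$, then $\rho(n,r)=\Omega\bigl(\log n\cdot\log(1+\sqrt r/\log n)\bigr)$.
\end{theorem}

To apply Lemma~\ref{lem:reduction} we need a hard distribution that loses no $\log\log$ factor. We start from two ideas of Levin~\cite{Lev}. The first is a game whose requests are boundaries of small subtrees in a randomly colored tree. It forces a ratio $\Omega(t)$ with $2^{O(t)}$ requests. The second is to repeat such a game along a random path in a binary tree. In his construction each repetition multiplies the size of the ground set by a power of $t$, because the game reveals its hidden solution. We design a game that leaves much of the solution hidden, so that it can be played $\Omega(\log t)$ times on the same ground set. The random halving of candidates below follows~\cite{DN}, and the two-sided requests resemble the partition systems of Lund and Yannakakis~\cite{LY}.

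Fix an integer $d\ge5$, and put
\[
g=2^d,\qquad t=dg,\qquad D=g^{30},\qquad Y=\mathbb F_2^{30d}\times\mathbb F_2^{30d}.
\]
A member of $Y$ has two \emph{coordinates}, each with $D$ possible values. Fix a $d$-dimensional subspace $W$ of $\mathbb F_2^{30d}\times\{0\}$. Its $g$ members are called \emph{letters}. A sequence in $Y^J$ is a \textbf{walk} if every two consecutive terms agree in at least one coordinate. We identify a sequence $y\in Y^J$ with the set $\{(j,y_j):j\in[J]\}$.

Fix $J$ with $2g\le J\le g^4$. For each nonempty word $u$ of at most $J$ letters we will choose two bijections of $Y$ of the form
\[
f_u(x_1,x_2)=(\pi_{u,x_2}(x_1),x_2),\qquad f'_u(x_1,x_2)=(x_1,\pi'_{u,x_1}(x_2)),
\]
where all $\pi$ and $\pi'$ are permutations. Put $h_u=f'_u\circ f_u$. The \textbf{expansion} of a walk $y\in Y^J$ by a word $a\in W^J$ is obtained by replacing each $y_j$ with the six terms
\begin{equation}\label{eq:expansion}
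y_j,\quad y_j+a_j,\quad f_u(y_j),\quad h_u(y_j),\quad f_u(y_j),\quad y_j,\qquad\text{where }u=a_1\cdots a_j .
\end{equation}
The result is a walk of length $6J$. Given $a$, each of the six terms is a bijective function of $y_j$.

A \textbf{node} is a pair $(u,x)$ with $u$ a word as above and $x\in Y$. Its \emph{point} is $\pt(u,x)=(6|u|-2,h_u(x))$, which corresponds to the fourth term in~\eqref{eq:expansion}. Its \emph{successors} are the nodes $(u\alpha,x')$ with $\alpha\in W$ and $x'$ agreeing with $x$ in at least one coordinate. There are at most $2gD$ of them. For $a\in W^J$ and $I\subseteq[J]\times Y$, a set $H$ of nodes is \textbf{$(a,I)$-rooted} if each of its nodes is a successor of a node of $H$, or has the form $(a_1\cdots a_{j-1}\alpha,x')$ with $\alpha\in W$ and $x'\in x+W$ for some $(j,x)\in I$.

The next lemma is the counterpart of Levin's coloring lemma~\cite[Lemma~3.4]{Lev}.

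\begin{lemma}\label{lem:coloring}
The permutations can be chosen so that, for all $a$ and $I$, every $(a,I)$-rooted set $H$ with $|H|\le g^6$ satisfies $|H|\le10(|I|+|\pt(H)|+J)$.
\end{lemma}
\begin{proof}
Choose all permutations independently and uniformly. A violation with $|H|=s$ has $|I|,|\pt(H)|,J<s/10$. We first count the possible triples $(a,I,H)$, whose definition does not involve the permutations. There are at most $g^s$ words $a$, and at most $(JD^2+1)^{s/10}\le g^sD^{s/5}$ sets $I$. List the nodes of $H$ by the length of their words. Given the earlier ones, each has at most $|I|g^2+2sgD\le3g^7D$ possibilities. So there are at most $(3g^9D^{6/5})^s$ triples.

Fix a triple. For its nodes $(u,x)$ in turn, expose the two permutation values that determine $h_u(x)$. The nodes are distinct and $f_u$ is injective, so neither value was exposed before. Each is therefore uniform on at least $D-s\ge D/2$ possibilities. So a node repeats an earlier point with conditional probability at most $4s/D^2\le4g^6/D^2$. A violation needs more than $9s/10$ repeats, which has probability at most
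\[
2^s(4g^6/D^2)^{9s/10}\le(8g^6D^{-9/5})^s .
\]
The probability of any violation is at most $\sum_{s\ge1}(24g^{15}D^{-3/5})^s=\sum_{s\ge1}(24/g^3)^s<1$.
\qed
\end{proof}

Fix such permutations for each $J$. By a \textbf{game} we mean a sequence of steps, in each of which a random outcome is announced and then a batch of requests is presented. The outcomes are independent of the algorithm, and each batch is determined by the announcements so far. Announcements can only help an algorithm, so a lower bound for a game also holds for its distribution of request sequences.

\begin{lemma}\label{lem:game}
There is a game on $[6J]\times Y$ with $2^{O(t)}$ requests, whose announcements determine a word $a\in W^J$, such that:
\begin{enumerate}
\item[(i)] for every walk $y\in Y^J$, the expansion of $y$ by $a$ meets all requests;
\item[(ii)] every online algorithm holds at least $tJ/100$ points in expectation at the end.
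\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The announcements.} The steps are the pairs $(j,i)$ with $1\le j\le J$ and $0\le i\le d$, in lexicographic order. Step $(j,i)$ announces an affine subspace $A_{j,i}$ of $W$. We take $A_{j,0}=W$, and let $A_{j,i+1}$ be a uniformly random affine hyperplane of $A_{j,i}$. The letter $a_j$ is the only member of $A_{j,d}$. Each member of $A_{j,i}$ lies in $A_{j,i+1}$ with conditional probability exactly $1/2$.

\smallskip
\emph{The batches.} A step has a nonempty batch only if $j\le J-g$ and $i<d$. Call these steps \emph{active}. In any step $(j,i)$, write $A=A_{j,i}$, and let $U\subseteq W$ be the linear subspace parallel to $A$. A \emph{class} is a coset $K$ of $U$ in $Y$. Its two \emph{sides} are
\[
\{6j-5\}\times K\qquad\text{and}\qquad\{6j-4\}\times(K+A).
\]
The sides of all classes partition $P_j=\{6j-5,6j-4\}\times Y$. The \emph{entry nodes} of $K$ are the at most $g^2$ nodes $(a_1\cdots a_{j-1}\alpha,x)$ with $\alpha\in A$ and $x\in K$.

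Fix a family $\Sigma$ of maps, each choosing one side of every class, such that any choice of sides for at most $t$ classes extends to a member of $\Sigma$. There are at most $(2D^2+1)^t$ such choices, and a random map extends a given one with probability at least $2^{-t}$. So we can take $|\Sigma|\le2^tt\lceil\ln(2D^2+1)\rceil=2^{O(t)}$.

The batch of an active step has one request for each triple $(\mathcal K,H,\sigma)$ as follows. The set $\mathcal K$ has fewer than $g$ classes, and $\sigma\in\Sigma$. The set $H$ has fewer than $g$ nodes, each an entry node of a class in $\mathcal K$ or a successor of a node in $H$. The request consists of
\begin{itemize}
\item the side $\sigma(K)$ of every class $K\notin\mathcal K$, and
\item the point of every node outside $H$ that is an entry node of a class in $\mathcal K$ or a successor of a node in $H$.
\end{itemize}
If we list the classes and then the nodes by length, each item takes $O(d)$ bits to describe. So the batch has $2^{O(dg)}|\Sigma|=2^{O(t)}$ requests. There are at most $g^5$ active steps.

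\smallskip
\emph{Proof of (i).} Let $K$ be the class containing $y_j$. The first two terms of~\eqref{eq:expansion} lie in the two sides of $K$, so the request is met if $K\notin\mathcal K$. Otherwise consider the $g$ nodes $(a_1\cdots a_\ell,y_\ell)$ for $j\le\ell<j+g$. The first is an entry node of $K$, and each later one is a successor of the one before. They do not all lie in $H$. The point of the first one outside $H$ belongs to both the request and the expansion.

\smallskip
\emph{Proof of (ii).} We may assume that the algorithm is deterministic. Let $F$ be its set after an active step. Call a class \emph{matched} if $F$ meets both its sides. Call a node \emph{reached} if its point is in $F$, and it is an entry node of a matched class or a successor of a reached node. Then at least one of the following holds:
\begin{enumerate}
\item $|F\cap P_j|>t$;
\item at least $g$ classes are matched;
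\item at least $g$ nodes are reached.
\end{enumerate}
Otherwise, let $\mathcal K$ be the matched classes and $H$ the reached nodes. At most $t$ unmatched classes have a side that meets $F$, so some $\sigma\in\Sigma$ avoids $F$ on all unmatched classes. Then $F$ misses the request of $(\mathcal K,H,\sigma)$, which is impossible.

Assign each active step to the first case that holds, and let $n_1,n_2,n_3$ count the steps in the three cases. Let $F^*$ be the final set, and put $\mu=\E|F^*|$. We have
\begin{equation}\label{eq:steps}
g(n_1+n_2+n_3)=gd(J-g)\ge tJ/2 .
\end{equation}

Case 1 occurs for at most $|F^*|/t$ values of $j$, each with $d$ active steps. So $g\,\E n_1\le\mu$.

For case 2, fix $j$, and partition $P_j$ by grouping the two sides of each class. This partition is refined as $i$ grows. For each matched class choose bought points $(6j-5,x)$ and $(6j-4,x')$ in its sides. Then $x+x'\in A_{j,i}$, and the next announcement separates the two points exactly when $x+x'\notin A_{j,i+1}$. This has probability $1/2$. The number of parts that contain a bought point never decreases, grows with every such separation, and is at most $|F^*\cap P_j|$. Summing over $j$ gives $g\,\E n_2\le2\mu$.

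In each step of case 3, select $g$ reached nodes with the shortest words. Let $H^*$ be the union of all selections, so that $|H^*|\le gdJ\le g^6$. A node selected in step $(j,i)$ has its $j$th letter in $A_{j,i}$. With probability $1/2$ that letter is not in $A_{j,i+1}$, and then the node is never reached again. Hence $g\,\E n_3\le2\,\E|H^*|$. The set $H^*$ is $(a,I)$-rooted for $I=\{(j,x):(6j-5,x)\in F^*\}$. Also $|I|+|\pt(H^*)|\le|F^*|$, because these terms count bought points in different positions. Lemma~\ref{lem:coloring} now gives $g\,\E n_3\le20(\mu+J)$.

By~\eqref{eq:steps}, $tJ/2\le23\mu+20J$. Since $t\ge160$, this implies $\mu\ge tJ/100$.
\qed
\end{proof}

The game does not depend on the walk $y$. So $y$ can itself be an expansion, whose word is announced in a later game.

\begin{lemma}\label{lem:hard}
There is an absolute integer constant $C\ge1$ with the following property. For all integers $d\ge5$ and $q\ge1$, with $t=d2^d$, there are an integer $k\ge1$ and a $(q2^{Ct},k,qdtk/1200)$-hard distribution on at most $2^{65qd}$ points.
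\end{lemma}
\begin{proof}
\emph{A series of $d$ games.} Put $J_e=2g\cdot6^e$ for $0\le e\le d$, and $k=J_d\le g^4$. For each $e<d$, take an independent copy of the game of Lemma~\ref{lem:game} with $J=J_e$, and let $a^{(e)}$ be its word. Let $y^{(0)}$ be the zero walk of length $J_0$, and let $y^{(e+1)}$ be the expansion of $y^{(e)}$ by $a^{(e)}$. The hidden solution will be $y^{(d)}\subseteq[k]\times Y$.

Play the games in the order $e=d-1,\dots,0$. When game $e$ starts, the words $a^{(e+1)},\dots,a^{(d-1)}$ are known. Each position $j$ of $y^{(e+1)}$ gives rise to $6^{d-e-1}$ positions of $y^{(d)}$, which we label $(j,\iota)$ with $1\le\iota\le6^{d-e-1}$. The value at $(j,\iota)$ is $\psi_{j,\iota}(y^{(e+1)}_j)$, where $\psi_{j,\iota}$ is a bijection of $Y$ determined by the known words. The maps $(j,x)\mapsto((j,\iota),\psi_{j,\iota}(x))$, one for each $\iota$, thus split $[k]\times Y$ into disjoint copies of $[6J_e]\times Y$. In every copy, the hidden solution is the image of $y^{(e+1)}$.

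After each announcement of game $e$, present its batch in every copy. By Lemma~\ref{lem:game}(i), the hidden solution meets all these requests. Condition on the earlier games and apply Lemma~\ref{lem:game}(ii) to each copy. This shows that an online algorithm that meets the requests of game $e$ holds, in expectation, at least
\begin{equation}\label{eq:onegame}
6^{d-e-1}\cdot tJ_e/100=tk/600
\end{equation}
points at the end of that game.

\smallskip
\emph{Making the costs add.} We now use the binary tree amplification of Levin~\cite[Section~4]{Lev}, which is related to a construction of Korman~\cite{Kor}. Run $q$ independent series one after another, and number their games $1,\dots,qd$. The ground set is
\[
X=[k]\times Y^q\times\{0,1\}^{qd},\qquad|X|\le g^{4+61q}\le2^{65qd}.
\]
Before game $p$, announce a fresh uniform bit $\xi_p$. If game $p$ belongs to series $s$, replace each of its requests $S$ by
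\[
\{(j,z,\eta)\in X:\ (j,z_s)\in S,\ \eta_1\cdots\eta_p=\xi_1\cdots\xi_p\}.
\]
There are at most $qdk2^{O(t)}\le q2^{Ct}$ requests. They are all met by the $k$ points $(j,z,\xi)$ in which each $z_s$ is the $j$th term of the hidden solution of series $s$.

Let $F_p$ be the set of points bought by the end of game $p$ whose first $p$ bits agree with $\xi$. Projecting such points to $(j,z_s)$ gives an online algorithm for game $p$. So $\E|F_p|\ge tk/600$ by~\eqref{eq:onegame}. For $p<qd$, let $F'_p$ consist of the points of $F_p$ whose next bit differs from $\xi_{p+1}$. Then $\E|F'_p|=\E|F_p|/2$. The sets $F'_1,\dots,F'_{qd-1},F_{qd}$ are disjoint, so the expected cost is at least $qdtk/1200$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lowerfew}]
Put $L=\log n$. If $130qd\le L$, the ground set in Lemma~\ref{lem:hard} has at most $\sqrt n$ points, and we can take $\Gamma$ to be complete in Lemma~\ref{lem:reduction}. So for $d\ge5$, $q\ge1$ and $t=d2^d$,
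\begin{equation}\label{eq:params}
130qd\le L\quad\text{and}\quad2q^22^{2Ct}\le r\qquad\text{imply}\qquad\rho(n,r)=\Omega(qdt).
\end{equation}
Let $C_0=2\cdot2^{320C}$, the value of $2\cdot2^{2Ct}$ at $d=5$.

If $r<C_0L^2$, take $d=5$ and $q=\lfloor\sqrt{r/C_0}/650\rfloor$. If $q\ge1$, then~\eqref{eq:params} gives $\rho(n,r)=\Omega(\sqrt r)$. If $q=0$, then $r$ is bounded, and the same follows from $\rho(n,r)\ge1$. This suffices, since $L\log(1+\sqrt r/L)=O(\sqrt r)$.

If $r\ge C_0L^2$, take the largest $d\ge5$ with $2L^22^{2Ct}\le r$. Raising $d$ by one multiplies $t$ by at most $4$, so $t=\Omega(\log(r/L^2))$. We also have $2^d\le\log r\le n^{1/130}$. Hence $q=\lfloor L/(130d)\rfloor$ satisfies $1\le q\le L$ and $qd\ge L/260$. Now~\eqref{eq:params} gives $\rho(n,r)=\Omega(L\log(r/L^2))$, as required.
\qed
\end{proof}

\subsection{Many constraints}\label{sec:lowermany}

To reach the ratio $\sqrt n$ we need a ground set of linear size, and a clique on it would make $\OPT$ too large. We therefore enlarge the requests so that they become connected in a sparse graph.

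\begin{theorem}\label{thm:lowermany}
For all $n,r\ge2$ we have $\rho(n,r)=\Omega(\min\{\log r,\sqrt n\})$.
\end{theorem}
\begin{proof}
Levin~\cite[Lemma~3.1]{Lev} proves that, for each integer $\ell\ge2$, there is an $(\ell4^\ell,2\ell,\ell(\ell+1)/4)$-hard distribution on $512\ell^2$ points. Embed these points in the grid $[p]\times[p]$, where $p=23\ell$. Let $\Gamma$ join two grid points if they share a row or a column. It has fewer than $p^3$ edges.

For a request $S$, let $Q$ be the set of rows that it meets, and fix $i_0\in Q$. For $\varphi:Q\to[p]$, define
\[
S_\varphi=S\cup\bigcup_{i\in Q}\{(i,\varphi(i)),(i_0,\varphi(i))\}.
\]
This set is connected in $\Gamma$: its part in each row $i$ is a clique, which is joined to row $i_0$ through column $\varphi(i)$.

Call a set $F$ \emph{light} for $S$ if it misses $S$ and has fewer than $p/3$ points in each row of $Q$. For such an $F$ and each $i\in Q$, at least $p/3$ columns avoid $F$ in both row $i$ and row $i_0$. So a random $S_\varphi$ misses $F$ with probability at least $3^{-p}$. Since $2^{p^2}e^{-p^2}<1$, there is a list of $p^23^p$ maps $\varphi$ such that every light set misses one of the corresponding $S_\varphi$. Replace each request $S$ by these sets $S_\varphi$.

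Every hitting set of the old sequence meets the new requests. Conversely, an online algorithm for the new sequence gives one for the old sequence at three times the cost. Buy the same points, and also every row in which that algorithm has bought at least $p/3$ points. If $S$ were missed after its replacements had been served, the set of the simulated algorithm would be light for $S$, a contradiction.

The new distribution is therefore $(2^{O(\ell)},12\ell,\ell^2/12)$-hard. If $p^2\le n/2$, then $\Gamma$ has at most $pn/2\le12\ell n$ edges, and Lemma~\ref{lem:reduction} gives $\rho(n,2^{O(\ell)})=\Omega(\ell)$. Take $\ell=\lfloor c\min\{\log r,\sqrt n\}\rfloor$ for a small constant $c>0$. If this is less than $2$, the claim follows from $\rho(n,r)\ge1$.
\qed
\end{proof}

\begin{corollary}\label{cor:main}
If $r\le2^{n^{1/130}}$ or $r\ge2^{\sqrt n}$, then $\rho(n,r)=\Theta(\Phi(n,r))$. In the first range, Algorithm~\ref{alg:few} is optimal up to a constant factor. For all other $r$, the ratio is within a factor $O(\log n)$ of $\Phi(n,r)$.
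\end{corollary}
\begin{proof}
The upper bound is Corollary~\ref{cor:upper}. The first factor of $\Phi$ is $O(\log r)$, and the second is $O(\min\{\log n,\sqrt n/\log r\})$. So the lower bounds follow from Theorems~\ref{thm:lowerfew} and~\ref{thm:lowermany}. The bounds in Theorems~\ref{thm:few} and~\ref{thm:lowerfew} coincide.
\qed
\end{proof}

\section{The deterministic problem}\label{sec:det}

Without randomness, the cliques of Lemma~\ref{lem:blocks} already give an optimal algorithm.

\begin{theorem}\label{thm:det}
For all $n,r\ge2$ we have $\rho_{\det}(n,r)=\Theta(\min\{\sqrt r,n\})$. The upper bound is attained in polynomial time without knowing $r$.
\end{theorem}
\begin{proof}
For the upper bound, use Lemma~\ref{lem:blocks} with $b_j$ the least power of two that is at least $\sqrt j$, and spend one edge on each request left unserved. By~\eqref{eq:local}, the cost is at most
\[
N\sqrt r+\sum_{j=1}^r\frac N{\sqrt j}\le3N\sqrt r\le6\sqrt r\,\OPT .
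\]
It is also at most $\binom N2\le n\,\OPT$.

For the lower bound, let $m=\lfloor\min\{\sqrt r,n/2\}\rfloor$, which we may assume to be large. There are constants $\Delta,\gamma>0$ such that, for every large $m$, some $\Delta$-regular graph $\Gamma$ on $m$ vertices has at least $\gamma|A|$ edges leaving every vertex set $A$ with $|A|\le m/2$~\cite{Bol}. Put $\varepsilon=\gamma/(\gamma+\Delta)$. If all components of $\Gamma-F$ have at most $m/2$ vertices, then counting the edges that leave them gives $\gamma(m-|F|)\le\Delta|F|$. So whenever $|F|<\varepsilon m$, the graph $\Gamma-F$ has a component $S(F)$ with more than $m/2$ vertices. If $F\subseteq F'$ are two such sets, then $S(F')$ meets $S(F)$ and is therefore contained in it.

Place $\Gamma$ on $m$ vertices of $V$, and take $m$ further vertices as clients. Treat the clients $v$ one at a time. Let $F$ be the current set of neighbors of $v$ among the vertices of $\Gamma$. While $|F|<\varepsilon m$, present $S(F)$, in an order satisfied by $\Gamma$, followed by $v$. Each such constraint enlarges $F$. So there are at most $m^2\le r$ constraints, and the algorithm adds at least $\varepsilon m^2$ edges.

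The sets presented for one client are nested, so a single edge serves them all. Hence $\OPT\le\Delta m/2+m$, and the ratio is $\Omega(m)$.
\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAABN}
N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor.
The online set cover problem.
\emph{SIAM Journal on Computing}, 39(2):361--370, 2009.

\bibitem{AAR}
D.~Angluin, J.~Aspnes, and L.~Reyzin.
Network construction with subgraph connectivity constraints.
\emph{Journal of Combinatorial Optimization}, 29(2):418--432, 2015.

\bibitem{Bol}
B.~Bollob\'as.
The isoperimetric number of random regular graphs.
\emph{European Journal of Combinatorics}, 9(3):241--244, 1988.

\bibitem{BN}
N.~Buchbinder and J.~Naor.
The design of competitive online algorithms via a primal-dual approach.
\emph{Foundations and Trends in Theoretical Computer Science}, 3(2--3):93--263, 2009.

\bibitem{CMTV}
G.~Chockler, R.~Melamed, Y.~Tock, and R.~Vitenberg.
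Constructing scalable overlays for pub-sub with many topics.
In \emph{PODC}, 2007.

\bibitem{DN}
I.~Doron-Arad and J.~Naor.
A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover.
arXiv:2609.12183, 2026.

\bibitem{HJR}
Y.~Huang, M.~V. Janardhanan, and L.~Reyzin.
Network construction with ordered constraints.
In \emph{FSTTCS}, pages 34:1--34:13, 2017. arXiv:1702.07292.

\bibitem{JLL}
J.~Jansson, C.~Levcopoulos, and A.~Lingas.
Online and approximate network construction from bounded connectivity constraints.
In \emph{CIAC}, 2021.

\bibitem{KV}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem{KS}
E.~Korach and M.~Stern.
The clustering matroid and the optimal clustering tree.
\emph{Mathematical Programming}, 98:385--414, 2003.

\bibitem{Kor}
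S.~Korman.
On the use of randomization in the online set cover problem.
Master's thesis, Weizmann Institute of Science, 2004.

\bibitem{Lev}
R.~Levin.
An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover.
arXiv:2609.20610, 2026.

\bibitem{LY}
C.~Lund and M.~Yannakakis.
On the hardness of approximating minimization problems.
\emph{Journal of the ACM}, 41(5):960--981, 1994.

\bibitem{PP}
J.~Park and H.~T. Pham.
A proof of the Kahn--Kalai conjecture.
\emph{Journal of the American Mathematical Society}, 37(1):235--243, 2024.

\end{thebibliography}

\end{document}
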